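# Reasoning about iterated announcements under hidden protocols is ACKERMANN-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public announcement logic describes how knowledge changes when true information is broadcast, and iterating announcements is a known source of undecidability. Public Observation Logic ($\mathsf{POL}$) has iteration, and gives each state a protocol that the agents need not know, but its observations have no epistemic preconditions. We combine the two: each observation announces an arbitrary formula of multi-agent epistemic logic, without common knowledge or dynamic operators. We prove that satisfiability over arbitrary, possibly infinite, models is decidable and ACKERMANN-complete. The lower bound holds for two agents and two observations. The proofs avoid the finite model property, which, contrary to an earlier claim, fails already for $\mathsf{POL}$.

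**Keywords:** Public observation logic · Iterated announcements · Satisfiability problem · Fast-growing complexity

## 1 Introduction

Agents that coordinate by broadcasting often report on their own knowledge: "I do not know yet", "now I know". They repeat such reports until a goal is reached, and the number of rounds is not fixed in advance. A logic for specifying or planning these exchanges needs both announcements of epistemic formulas and iteration. Public announcement logic ($\mathsf{PAL}$) [14] provides the first. Miller and Moss [13] showed that adding the second makes satisfiability over arbitrary Kripke models undecidable, in fact $\Sigma^1_1$-complete.

Public observation logic ($\mathsf{POL}$) [5] takes another route. Every state has a protocol, given by a regular expression, and is discarded when the observations depart from it. The protocol is *hidden*, since indistinguishable states may have different ones. Ghosh, Ghosh and Schwarzentruber [7] propose $\mathsf{POL}$ as a decidable alternative to iterated $\mathsf{PAL}$, at the price of covering only Boolean announcements. We show that, under hidden protocols, this restriction is not needed for decidability.

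**Example 1.** Two rescue robots share a radio channel, and $p$ says that the east exit is open. Message $a$ means that robot 1 does not know whether $p$, and $b$ means the same for robot 2. Message $c$ means that robot 1 knows $p$. Robot 2 is unsure whether the schedule in force is $(ab)^*c$ or $a^*c$. Each message is then informative in two ways: its content is true, and the schedule allows it.

We write $\mathsf{POL}^!$ for $\mathsf{POL}$ in which every observation has an epistemic precondition. Its star-free part is essentially the temporal public announcement logic of van Benthem, Gerbrandy, Hoshi and Pacuit [2]. Our main result is that satisfiability for full $\mathsf{POL}^!$, over possibly infinite models, is ACKERMANN-complete. It is therefore decidable, but has no primitive recursive algorithm.

The difficulty is that the modal depth of a formula no longer limits the relevant part of a model. After $m$ announcements, truth may depend on states at distance proportional to $m$. We show that distant states matter only through finite *histories*, and that the realizable histories are closed under deleting rounds. A pumping argument gives an Ackermannian bound on the minimal unrealizable histories (Section 3). With these in hand, satisfiability reduces to monadic second-order logic on the tree of observations (Section 4). For the lower bound, we use truthfulness to run recursive programs on the past. Such programs can only verify upper bounds, but we make them count exactly along a word of Ackermannian length (Section 5).

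We do not use the results of [7]. The finite model property stated there is false (Observation 7), and the proof of the 2EXPTIME upper bound in [7] depends on it.

## 2 Public observation logic with announcements

Let $\mathcal P$ be a countable set of propositional letters, $Ag$ a finite set of agents, and $\Sigma$ a finite non-empty alphabet. An *observation expression* $\pi$ is a regular expression over $\Sigma$, with language $\mathcal L(\pi)$. Its residual $\pi\backslash w$ denotes $\{v\mid wv\in\mathcal L(\pi)\}$.

**Definition 2 (Syntax).** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\hat K_i\varphi\mid\langle\pi\rangle\varphi ,$$
where $p\in\mathcal P$ and $i\in Ag$. The duals are written $K_i$ and $[\pi]$. A formula is *epistemic* if it contains no operator $\langle\pi\rangle$. A *precondition map* assigns an epistemic formula $pre(a)$ to each $a\in\Sigma$.

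**Definition 3 (Semantics).** A *model* $\mathcal M=(S,R,V,Exp)$ consists of a set $S$ of states, an equivalence relation $R_i$ for each agent, a valuation $V:S\to2^{\mathcal P}$, and an observation expression $Exp(s)$ with non-empty language for each state.

The update $\mathcal M|_a$ restricts $\mathcal M$ to the states $s$ such that
$$\mathcal L(Exp(s)\backslash a)\neq\emptyset\quad\text{and}\quad\mathcal M,s\models pre(a),$$
and replaces $Exp(s)$ by $Exp(s)\backslash a$. Put $\mathcal M|_\varepsilon=\mathcal M$ and $\mathcal M|_{wa}=(\mathcal M|_w)|_a$.

The Boolean connectives and $\hat K_i$ have their usual meaning. We let $\mathcal M,s\models\langle\pi\rangle\psi$ iff, for some $w\in\mathcal L(\pi)$, the state $s$ belongs to $\mathcal M|_w$ and $\mathcal M|_w,s\models\psi$.

When all preconditions are $\top$, this is $\mathsf{POL}$. On models where all expectations are $\Sigma^*$, it is the usual semantics of iterated announcements. In Example 1, $pre(c)=K_1p$, so $[(a+b)^*c]K_2p$ is valid.

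**Satisfiability problem.** Given $Ag$, $\Sigma$, $pre$ and $\varphi$, decide whether $\mathcal M,s\models\varphi$ for some model $\mathcal M$, finite or not, and some state $s$.

Following [17], let $F_0(x)=x+1$, $F_{j+1}(x)=F_j^{x+1}(x)$ and $F_\omega(x)=F_{x+1}(x)$, where exponents denote iteration. ACKERMANN is the class of problems decidable in time $F_\omega(f(n))$ for some primitive recursive $f$. Hardness refers to primitive recursive many-one reductions.

**Theorem 4.** *$\mathsf{POL}^!$ satisfiability is ACKERMANN-complete. Hardness holds for two agents and two letters with the same precondition.*

## 3 Short obstructions to truthfulness

### 3.1 Survival structures

It is convenient to record directly which words each state survives.

**Definition 5.** A *survival structure* $\mathcal N=(S,R,V,\Lambda)$ has $S,R,V$ as above, and a non-empty prefix-closed set $\Lambda(s)\subseteq\Sigma^*$ for each state. We say that $s$ is *alive at* $w$ if $w\in\Lambda(s)$. Formulas are evaluated at such pairs $(s,w)$. Propositional letters are interpreted by $V(s)$, and:

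- $\mathcal N,s,w\models\hat K_i\psi$ iff $\mathcal N,t,w\models\psi$ for some $t$ alive at $w$ with $sR_it$;
- $\mathcal N,s,w\models\langle\pi\rangle\psi$ iff $\mathcal N,s,wv\models\psi$ for some $v\in\mathcal L(\pi)$ with $wv\in\Lambda(s)$.

The structure is *truthful* if $wa\in\Lambda(s)$ implies $\mathcal N,s,w\models pre(a)$. It is *regular* if every $\Lambda(s)$ is regular.

**Observation 6.** *A model $\mathcal M$ yields a truthful structure $\mathcal N$ with $\Lambda(s)=\{w\mid s\text{ belongs to }\mathcal M|_w\}$, and $\mathcal M|_w,s\models\psi$ iff $\mathcal N,s,w\models\psi$. Every regular truthful structure arises in this way.*

*Proof.* The first statement follows by induction on $\psi$. For the second, let $Exp(s)$ denote $\Lambda(s)$. By induction on $w$, the states of $\mathcal M|_w$ are those alive at $w$, since truthfulness makes the precondition test redundant. ∎

The first statement remains true when expectations are arbitrary non-empty languages.

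**Observation 7.** *The finite model property fails, already for $\mathsf{POL}$ with one agent.*

*Proof.* Take $pre(a)=\top$ and the formula $[a^*](\langle a\rangle\top\wedge\hat K_1[a]\bot)$. It holds at a state with expectation $a^*$ that is indistinguishable from states with expectations $a^m$, one for each $m\ge0$. Conversely, any model of it has, for every $m$, a state that survives $a^m$ but not $a^{m+1}$. These states are distinct. ∎

This refutes [7, Theorem 7], so we need a replacement for filtration.

### 3.2 Histories

Fix an input of size $n$. Let $Sub$ be the set of subformulas of $\varphi$ and of the preconditions, and $Sub_0$ the set of its epistemic members. A *type* is a set $T\subseteq Sub_0$ that respects $\top$, $\neg$ and $\vee$, and that contains $\hat K_i\psi$ whenever $\psi\in T$ and $\hat K_i\psi\in Sub_0$. Write $T\approx_iT'$ if the two types contain the same formulas of the form $\hat K_i\psi$.

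Let $\Gamma$ be the set of pairs $(T,a)$ of a type and a letter, and let $\gamma=|\Gamma|\le2^{O(n)}$. Write $(T,a)\approx_i(T',a')$ if $T\approx_iT'$ and $a=a'$. We extend this letter by letter to words of equal length. We write $u'\sqsubseteq u$ if $u'$ is obtained from $u$ by deleting letters.

A *history* is a pair $(u,T)$ of a word $u\in\Gamma^*$ and a type. Its length is $|u|$. If a type $T(w')$ is attached to each prefix $w'$ of $w=a_1\cdots a_m$, the *history along $w$* is
$$\big((T(\varepsilon),a_1)\,(T(a_1),a_2)\cdots(T(a_1\cdots a_{m-1}),a_m),\ T(w)\big).$$
A history $(u,T)$ is *coherent* if, for every letter $(T',a)$ of $u$, the type $T'$ contains $pre(a)$ and has the same propositional letters as $T$.

**Definition 8 (Good history).** A set $Z$ of coherent histories is *closed* if, for all $(u,T)\in Z$:

- **(G1)** if $u=u'(T',a)u''$, then $(u',T')\in Z$;
- **(G2)** if $\hat K_i\psi\in T$, there is $(v,U)\in Z$ with $v\approx_iu$, $U\approx_iT$ and $\psi\in U$.

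The union of all closed sets is closed. Its members are *good*, and all other histories are *bad*.

**Lemma 9.**

1. *In a truthful structure, the history of a state $s$ along any $w\in\Lambda(s)$ is good.*
2. *If $(u,T)$ is good and $u'\sqsubseteq u$, then $(u',T)$ is good.*
3. *The good histories of length at most $m$ can be listed in time elementary in $m+n$.*

*Proof.* (1) The histories of all states form a closed set. They are coherent by truthfulness, and (G1) is immediate. For (G2), take a witness $t$ of $\hat K_i\psi$ at $(s,w)$. Both $s$ and $t$ are alive at every prefix of $w$, so their types are $\approx_i$-related there.

(2) The pairs $(u',T)$ with $u'\sqsubseteq u$ for some good $(u,T)$ form a closed set. Deletion preserves coherence. For (G1), the part of $u'$ before a letter embeds in the part of $u$ before the matching occurrence. For (G2), take a witness $(v,U)$ for $(u,T)$ and delete from $v$ the positions deleted from $u$.

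(3) Neither (G1) nor (G2) refers to longer histories. So we may start from all coherent histories of length at most $m$, and remove violators until none remains. ∎

By Higman's lemma [10], there are finitely many minimal bad histories. An algorithm needs a bound on their length.

**Theorem 10.** *There is a constant $c_0$, independent of the input, such that every bad history $(u,T)$ has a bad $(u',T)$ with $u'\sqsubseteq u$ and*
$$|u'|\le B:=F_{c_0+\gamma+1}(\gamma).$$

### 3.3 Pumping

An *item* is a letter of $\Gamma$, or an expression $z^*$ with $z\in\Gamma^*$ and $1\le|z|\le\gamma$. A *pattern* is a finite sequence of items. For a pattern $p$, let $p[m]$ be the word obtained by replacing each $z^*$ by $z^m$.

Let $e\ge2$ be the number of items. Let $h(\ell)$ be the number of pairs $(p,T)$ of a pattern with at most $\ell$ items and a type. Put $\theta(\ell)=e^{h(\ell)}$.

**Lemma 11.** *If $p$ has at most $\ell$ items and $(p[\theta(\ell)],T)$ is good, then $(p[m],T)$ is good for all $m$.*

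*Proof.* Let $X_j$ be the set of pairs $(p,T)$, with at most $\ell$ items, such that $(p[e^j],T)$ is good. These sets decrease by Lemma 9(2), so $X_j=X_{j+1}$ for some $j\le h(\ell)$. Put $r=e^j$. Since $X_{h(\ell)}\subseteq X_j$, it suffices to prove that
$$Z=\{(u,T)\mid u\sqsubseteq p[m]\text{ for some }m\text{ and some }(p,T)\in X_j\}$$
is closed. Take such $u,T,p,m$. The history $(p[er],T)$ is good because $X_j=X_{j+1}$. It contains all letters of $u$, so $(u,T)$ is coherent.

*(G1).* Let $u=u'(T',a)u''$, and consider the item of $p$ in which the displayed letter is matched. Let $q$ consist of all earlier items, followed by that item if it is starred. Then $u'\sqsubseteq q[m]$. As $er>r$, some occurrence of $(T',a)$ in $p[er]$ is preceded by a word containing $q[r]$. By (G1) and Lemma 9(2), $(q[r],T')$ is good. Hence $(q,T')\in X_j$ and $(u',T')\in Z$.

*(G2).* Let $\hat K_i\psi\in T$, and let $(v,U)$ be a good witness for $(p[er],T)$. Align $v$ with $p[er]$. For each starred item $z^*$, the $er$ copies of $z$ face $er$ factors of $v$ of length $|z|$. There are at most $e$ words of that length, so one word $z'$ occurs at least $r$ times among these factors.

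Form $q$ from $p$ by replacing each $z^*$ by the corresponding $z'^*$, and each unstarred letter by the letter facing it. Then $q[r]\sqsubseteq v$, so $(q,U)\in X_j$. Moreover $q[m]\approx_ip[m]$. Keeping in $q[m]$ the positions at which $u$ embeds in $p[m]$ gives the required witness in $Z$. ∎

*Proof of Theorem 10.* Assume $u\ne\varepsilon$. We maintain a factorization of $u$ into $\ell$ non-empty factors. A factor is either *fixed*, and then a single letter, or *free*. The *weight* of a free factor is its number of distinct letters, and fixed factors have weight $0$. Initially $u$ is one free factor.

The factorization determines a pattern $p$. A fixed factor gives its letter. A free factor $y$ gives $z_y^*$, where $z_y$ lists the letters of $y$ once each. Thus $u\sqsubseteq p[|u|]$, and $(p[\theta(\ell)],T)$ is bad by Lemmas 11 and 9(2).

If $z_y^{\theta(\ell)}\sqsubseteq y$ for every free factor $y$, we stop with $u'=p[\theta(\ell)]$. Otherwise, choose a free factor $y$ for which this fails. Cut it from left to right into shortest pieces containing all its letters, and a remainder that misses one. There are fewer than $\gamma\theta(\ell)$ pieces, since that many would contain $z_y^{\theta(\ell)}$. Each piece has the form $y'b$, where the letter $b$ does not occur in $y'$. Replace $y$ by the free factors $y'$, the fixed factors $b$ and the free remainder, omitting empty factors.

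This step replaces $y$ by at most $2\gamma\theta(\ell)$ factors of smaller weight. It creates a fixed factor, so the process stops.

For $x\ge\gamma$, the value $\theta(x)$ is bounded by an elementary function of $x$ alone. Choose $c_0$ such that $x+2x\gamma\theta(x)\le F_{c_0}(x)$ whenever $x\ge\gamma$. Consider consecutive steps that start with at most $x\ge\gamma$ factors, and in which every step, except possibly the last, splits a factor of weight at most $r$. We claim that they end with at most $F_{c_0+r}(x)$ factors.

For $r=0$ there is at most one step. For $r>0$, the steps before the last create no factor of weight $r$, so at most $x$ of them split such a factor. Cutting after each of these gives at most $x+1$ sequences to which the case $r-1$ applies. The resulting bound is $F_{c_0+r-1}^{x+1}(x)=F_{c_0+r}(x)$.

The process therefore ends with $\ell\le F_{c_0+\gamma}(\gamma)$, and
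$$|u'|\le\ell\gamma\theta(\ell)\le F_{c_0}(F_{c_0+\gamma}(\gamma))\le B.\qquad∎$$

## 4 Satisfiability by MSO

### 4.1 On MSO

We use monadic second-order logic (MSO) on the tree $\Sigma^*$, with the successor functions $w\mapsto wa$.

**Theorem 12 (Rabin [15, 16]).** *Truth of MSO sentences in $\Sigma^*$ is decidable in primitive recursive time. If an MSO formula with regular sets as parameters is satisfied by some tuple of sets, it is satisfied by a tuple of regular sets.*

### 4.2 Translation into MSO

Let $d$ be the nesting depth of knowledge operators in $\varphi$. We describe explicitly the states within distance $d$ of the initial state. Good histories will supply all the others.

A *trace* is a tuple $X=(L,(X_\psi)_{\psi\in Sub})$, where $L\subseteq\Sigma^*$ is non-empty and prefix-closed and $X_\psi\subseteq L$. It is *correct* if:

1. $X_\top=L$, $X_{\neg\psi}=L\setminus X_\psi$ and $X_{\psi\vee\chi}=X_\psi\cup X_\chi$, for the formulas of these forms in $Sub$;
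2. $X_{\langle\pi\rangle\psi}=\{w\in L\mid wv\in X_\psi\text{ for some }v\in\mathcal L(\pi)\}$, for $\langle\pi\rangle\psi\in Sub$;
3. for each $w\in L$, the set $\{\psi\in Sub_0\mid w\in X_\psi\}$ is a type, and the history along $w$ is good.

Points 1 and 2 are expressible in MSO. By Theorem 10 and Lemma 9(2), a history $(u,T)$ is good iff there is no bad $(u',T)$ with $u'\sqsubseteq u$ and $|u'|\le B$. So point 3 is expressible too, once these bad histories have been listed.

An equivalence class is described by a tuple $Y=(Y_\psi)_{\psi\in Sub}$, where $Y_\psi$ collects the words at which some member satisfies $\psi$. Let $fit_i(X,Y)$ say that $X_\psi\subseteq Y_\psi$ for all $\psi\in Sub$, and that $X_{\hat K_i\psi}=L\cap Y_\psi$ for all $\hat K_i\psi\in Sub$.

**Definition 13 (Translation).** Let $Real_0(X)$ say that $X$ is a correct trace. Let $Real_{k+1}(X)$ be
$$Real_0(X)\wedge\bigwedge_{i\in Ag}\exists Y\Big(fit_i(X,Y)\wedge\bigwedge_{\psi\in Sub}\forall w\in Y_\psi\ \exists X'\big(Real_k(X')\wedge fit_i(X',Y)\wedge w\in X'_\psi\big)\Big).$$
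We set $tr(\varphi):=\exists X\,(Real_d(X)\wedge\varepsilon\in X_\varphi)$.

**Proposition 14.** *The following are equivalent:*

1. *$\varphi$ holds at some pair $(s,\varepsilon)$ of a truthful structure;*
2. *$tr(\varphi)$ is true;*
3. *$\varphi$ holds at some pair $(s,\varepsilon)$ of a regular truthful structure.*

The proof is in Appendix A. With Observation 6, it shows that $\varphi$ is satisfiable iff $tr(\varphi)$ is true. It also settles satisfiability for the context-free expectations suggested in [7], as long as the expressions inside formulas remain regular.

**Corollary 15.** *Allowing arbitrary non-empty languages as expectations does not change the set of satisfiable formulas.*

**Theorem 16.** *$\mathsf{POL}^!$ satisfiability is in ACKERMANN.*

*Proof.* Compute $B$, list the bad histories of length at most $B$ by Lemma 9(3), construct $tr(\varphi)$, and decide it by Theorem 12. The time needed is bounded by a fixed primitive recursive function of $B+n$. For a suitable constant $c_1$, this is at most $F_{c_1+\gamma}(\gamma+n)\le F_\omega(c_1+\gamma+n)$. Finally, $\gamma\le2^{O(n)}$. ∎

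## 5 Lower bound

**Theorem 17.** *$\mathsf{POL}^!$ satisfiability is ACKERMANN-hard for $Ag=\{1,2\}$, $\Sigma=\{a,b\}$ and $pre(a)=pre(b)$.*

**A logic on the tree of observations.** We call the words in $\{a,b\}^*$ *nodes*, and write $\preceq$ for the prefix order. Set variables range over sets of nodes. *Past formulas* are given by
$$\chi::=X\mid\neg X\mid\chi\wedge\chi\mid\chi\vee\chi\mid\exists X\,\chi\mid\mathsf H\chi\mid Q(\bar X).$$
They are evaluated at a node $t$. The atom $X$ says that $t\in X$, and $\mathsf H\chi$ says that $\chi$ holds at every proper prefix of $t$.

There are finitely many predicates $Q$, each with a definition $Q(\bar X):=\chi_Q$ whose free variables are among $\bar X$. The definitions must be *guarded*: in some linear order of the predicates, every call in $\chi_Q$ outside the scope of $\mathsf H$ is to an earlier predicate. Truth is then well defined by recursion on $t$, on this order, and on the formula. Truth at $t$ depends only on the prefixes of $t$.

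*Tree formulas* are built with $\wedge,\vee,\exists x,\forall x,\exists X$ from:

- the atoms $x\in X$, $x\preceq y$, $y=xa$, $y=xb$, and their negations;
- the atoms $\chi@x$, saying that the past formula $\chi$ holds at $x$.

All first-order formulas are thus available, but set quantifiers and past formulas occur only positively.

**Proposition 18.** *From a tree sentence $\zeta_0$ and its guarded definitions, one can compute in elementary time a two-agent epistemic formula $\alpha$ and a two-agent formula $\varphi$ with the following property: $\zeta_0$ is true iff $\varphi$ is satisfiable with $pre(a)=pre(b)=\alpha$.*

The proof is in Appendix B. Its main idea is to express $\mathsf H\chi$ by the survival of a marked state whose precondition requires $\chi$. Since the marker is a propositional letter, one precondition can refer to itself recursively.

Past formulas have no operator for "at some earlier node", as Lemma 9(2) would suggest. We recover it on one particular word, by showing that the complement of a set is too small for the set to be empty.

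**The yardstick.** Fix $k\ge1$, and take opening and closing brackets $\mathtt o_j,\mathtt c_j$ of each *rank* $j\in\{0,\dots,k\}$. A *$0$-block* is $\mathtt o_0\mathtt c_0$. For $j>0$, a *$j$-block* starting at position $p$ consists of $\mathtt o_j$, then exactly $p$ consecutive $(j-1)$-blocks, then $\mathtt c_j$. Positions are counted in the whole word. Let $W$ be the $k$-block starting at position $1$.

An *opening* is an occurrence of some $\mathtt o_j$. Its *children* are the openings of its immediate sub-blocks, and it is their *parent*. The *index* $ind(y)$ of a child $y$ is its number of earlier siblings.

We write words on rays. A *ray* is a sequence $u,ua,uaa,\dots$, where $u$ is empty or ends in $b$. Each node $x$ lies on exactly one ray. Let ${\downarrow}x$ be the part of that ray up to and including $x$, and let $pos(x)=|{\downarrow}x|$. The *side ray* of a node $y$ is the ray starting at $yb$.

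Set variables $O_j,C_j$ place the brackets on nodes. They are implicit arguments of every predicate below. A node $x$ is *exact* if ${\downarrow}x$ spells a prefix of $W$, with one bracket per node.

A *context* of an exact opening $x$ is a tuple of sets, defined by descending rank:

- if $x$ has rank $k$, its context is $(\{x\})$;
- if $x$ has parent $x^-$, its contexts are the tuples $(\kappa,I,U,\{x\})$, where $\kappa$ is a context of $x^-$, the set $I\subseteq{\downarrow}x^-$ has size $ind(x)$, and $U$ consists of the nodes strictly between $x^-$ and $x$.

Let $P_\kappa$ be the union of the components of $\kappa$ other than the sets $I$. For a context of $x$, this is ${\downarrow}x$.

**Counting along the yardstick.** Inside past formulas, conditions on sets refer to the proper prefixes of the current node. Inclusion $X\subseteq Y$ is $\mathsf H(\neg X\vee Y)$, and partitions are expressed similarly. The formula $\mathsf H(\neg X\vee\mathsf H\neg X)$ says that $|X|\le1$. The formula $\mathsf H(\neg X\vee(\neg Y\wedge\mathsf H\neg Y))$ says that all of $X$ precedes all of $Y$. Boolean combinations of sets may be passed as arguments, using $\exists$ and $\mathsf H$.

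We define three families of predicates:
$$
\begin{aligned}
Le_j(\kappa;E,I)&:=\mathsf H\big(\neg E\vee\exists J\,(J\subseteq I\wedge Hit_j(\kappa;J)\wedge Le_j(\kappa;E,I\setminus J))\big),\\
Hit_k(Z;X)&:=Z\subseteq X,\\
Hit_j(\kappa,I,U,Z;X)&:=Z\subseteq X\vee Hit_{j+1}(\kappa;X)\vee In_{j+1}(\kappa;I,U;X)\qquad(j<k).
\end{aligned}
$$
The predicate $In_0$ is false. For $j>0$, $In_j(\kappa;I,U;X)$ says that there are sets $I_1,J,I_2,U_1,Z,U_0,Z',U_2$ such that:

- **(i)** $I_1,J,I_2$ partition $I$, and $U_1,Z,U_0,Z',U_2$ partition $U$, each of the latter preceding all those listed after it (parts may be empty);
- **(ii)** $Z\subseteq O_{j-1}$, $Z'\subseteq C_{j-1}$, $|Z|\le1$, $|Z'|\le1$, and $U_0$ contains no bracket of rank $j-1$;
- **(iii)** $\mathsf H\,Hit_j(\kappa;J)$;
- **(iv)** $Le_j(\kappa;U_m\cap O_{j-1},I_m)$ and $Le_j(\kappa;U_m\cap C_{j-1},I_m)$, for $m=1,2$;
- **(v)** $Z\subseteq X$, or $Z'\subseteq X$, or $In_{j-1}(\kappa';P_{\kappa'},U_0;X)$, where $\kappa'=(\kappa,I_1,U_1,Z)$.

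These definitions are guarded: order all $Le_j$ first, then $In_0,\dots,In_k$, then $Hit_k,\dots,Hit_0$. At a node $t$, the predicates depend only on the proper prefixes of $t$. In the next lemma, all sets are restricted to those prefixes.

**Lemma 19.** *Let $\kappa$ be a context of an exact opening $x$ of rank $j$, and let $x\prec t$. At $t$:*

1. *$Hit_j(\kappa;X)$ holds iff $X$ meets ${\downarrow}x$.*
2. *If $I\subseteq{\downarrow}x$ and all nodes of $E$ come strictly after $x$, then $Le_j(\kappa;E,I)$ holds iff $|E|\le|I|$.*
3. *Let $j>0$ and $I\subseteq{\downarrow}x$. Let $U$ be the union of the first $|I|$ sub-blocks of $x$, with all its nodes exact and before $t$. If some node lies strictly between $x$ and $t$, then $In_j(\kappa;I,U;X)$ holds iff $X$ meets $U$.*

*Proof.* We use induction on the length of $t$, and prove the statements in the order 2, 3, 1.

(2) Apply the induction hypothesis at a node $y\in E$. There the body of $Le_j$ says that, for some non-empty $J\subseteq I$, at most $|I\setminus J|$ nodes of $E$ precede $y$. Equivalently, fewer than $|I|$ nodes of $E$ precede $y$. This holds for all $y\in E$ iff $|E|\le|I|$.

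(3) We use induction on $j$. At nodes $y\preceq x$, the predicate $Hit_j(\kappa;J)$ is true, because its first disjunct is vacuous. At nodes strictly between $x$ and $t$, statement 1 applies. So, given (i), condition (iii) says that $J\neq\emptyset$.

Assume (i)–(iv). The set $U$ contains exactly $|I|$ brackets $\mathtt o_{j-1}$. By statement 2, $U_1\cup U_2$ contains at most $|I_1|+|I_2|\le|I|-1$ of them. By (ii), the rest of $U$ contains at most one. All these bounds are therefore attained, and the same holds for $\mathtt c_{j-1}$.

Thus $Z$ and $Z'$ are singletons with no bracket of rank $j-1$ between them. Hence $Z\cup U_0\cup Z'$ is the sub-block of index $|I_1|$, and $\kappa'$ is a context of its opening. Conversely, every sub-block in $U$ arises from a choice satisfying (i)–(iv).

If $j=1$, then $U_0$ is empty. If $j>1$, then $U_0$ is the union of the $|P_{\kappa'}|$ sub-blocks of the chosen block. The hypothesis for $j-1$ applies, since $Z'$ lies strictly between $Z$ and $t$. In both cases, (v) says that $X$ meets the chosen block.

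(1) We use downward induction on $j$. For $j=k$ we have ${\downarrow}x=\{x\}$. Otherwise ${\downarrow}x=\{x\}\cup{\downarrow}x^-\cup U$, and the three disjuncts of $Hit_j$ test these three sets. Statement 3 applies to the last one, since $x$ lies strictly between $x^-$ and $t$. ∎

**Forcing the yardstick.** We now write $W$ on every ray. Each child $y$ of an opening $x$ will display its index on its side ray. We use two more set variables $A$ and $D$, and write $A_y,D_y$ for their intersections with that side ray. The intention is that
$$A_y\subseteq D_y,\qquad|A_y|=ind(y),\qquad|D_y|=pos(x).\tag{$*$}$$

The first requirement fixes the bracket structure, except for the numbers of children.

**(A1)** Each node carries at most one bracket. Every ray begins with $\mathtt o_k$, contains $\mathtt c_k$, and is blank after $\mathtt c_k$. The bracket $\mathtt o_0$ is followed by $\mathtt c_0$. For $j>0$, $\mathtt o_j$ is followed by $\mathtt o_{j-1}$. For $j<k$, $\mathtt c_j$ is followed by $\mathtt o_j$ or $\mathtt c_{j+1}$.

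This is first-order. Under (A1), parents, first and last children, and consecutive siblings are first-order definable.

We define tree formulas by descending rank. Here $x$ is an opening of rank $j$, and $y$ is a child of $x$.

- For rank $k$, $Ctx(x,\kappa)$ says that $\kappa=(\{x\})$.
- $E\le_xI$ says that $I\subseteq{\downarrow}x$, and that there are $\kappa$ and $t\succ x$ such that $Ctx(x,\kappa)$ holds, all nodes of $E$ lie strictly between $x$ and $t$, and $Le_j(\kappa;E,I)@t$ holds.
- $E\simeq_yI$ says that $E\subseteq D_y$, $\ E\le_xI$, and $(D_y\setminus E)\le_x({\downarrow}x\setminus I)$.
- $Ctx(y,(\kappa,I,U,Z))$ says that $Ctx(x,\kappa)$ and $A_y\simeq_yI$ hold, that $U$ consists of the nodes strictly between $x$ and $y$, and that $Z=\{y\}$.

We also compare $x$ with an opening $x'$ of the same rank on the side ray of $y$. Let $x=x_j,\dots,x_k$ and $x'=x'_j,\dots,x'_k$ be their chains of parents. The formula $x'\trianglerighteq x$ says that, for each $m$ with $j\le m<k$, there are $I,I'$ with
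$$A_{x_m}\simeq_{x_m}I,\qquad A_{x'_m}\simeq_{x'_m}I',\qquad({\downarrow}x'_{m+1}\setminus I')\le_x({\downarrow}x_{m+1}\setminus I).$$

Call a node $z$ *certified* if it is exact and $(*)$ holds for every opening in ${\downarrow}z$ of rank less than $k$.

**Lemma 20.** *Assume (A1), and let $x$ be a certified opening.*

1. *$Ctx(x,\kappa)$ holds exactly for the contexts of $x$. Moreover, $E\le_xI$ holds iff $I\subseteq{\downarrow}x$, $E$ is a finite chain of proper descendants of $x$, and $|E|\le|I|$.*
2. *Let $y$ be a child of $x$ with $|D_y|\ge pos(x)$. Then $E\simeq_yI$ holds iff $E\subseteq D_y$, $I\subseteq{\downarrow}x$, $|E|=|I|$ and $|D_y|=pos(x)$.*
3. *Let $x'$ be as above and certified. If $pos(x')=pos(x)$, then $x'\trianglerighteq x$. If $x'\trianglerighteq x$, then $pos(x')\ge pos(x)$.*

*Proof.* We prove 1 and 2 together, by descending rank. The claim about $Ctx$ is immediate at rank $k$. At lower ranks it follows from 1 and 2 for the parent, and from $(*)$. Lemma 19(2) then gives the claim about $\le_x$. For 2, the two inequalities in $E\simeq_yI$ add up to $|D_y|\le pos(x)$, so both are equalities. The converse is immediate.

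For 3, statements 1 and 2 show that $x'\trianglerighteq x$ means
$$pos(x'_{m+1})-ind(x'_m)\le pos(x_{m+1})-ind(x_m)\qquad(j\le m<k).$$
If $pos(x')=pos(x)$, the two sides are equal. Otherwise, assume these inequalities and take the largest $m$ with $pos(x'_m)\ne pos(x_m)$. Then $m<k$, and the two parents have the same position, so $ind(x'_m)>ind(x_m)$. In $W$, the block of $x'_m$ thus follows that of $x_m$, and $pos(x')>pos(x)$. ∎

The remaining requirements apply to every opening $y$ with parent $x$.

**(A2)** $D_y={\downarrow}x'$ for an opening $x'$ on the side ray of $y$, of the same rank as $x$, with $x'\trianglerighteq x$.

**(A3)** If $y$ is the first child, then $A_y\simeq_y\emptyset$. If $y^-$ is the preceding sibling, then $A_{y^-}\simeq_{y^-}I$ and $A_y\simeq_yI\cup\{z\}$ for some $I$ and some $z\notin I$.

**(A4)** $y$ is the last child iff $D_y\setminus A_y$ is a singleton.

These are tree formulas, since the formulas defined above occur in them only positively.

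**Lemma 21.** *Requirements (A1)–(A4) are satisfiable. Whenever they hold, every ray spells $W$ followed by blanks, and every node carrying a bracket is certified.*

*Proof.* For satisfiability, write $W$ on each ray. For a child $y$ of $x$, let $D_y$ and $A_y$ be the first $pos(x)$ and the first $ind(y)$ nodes of the side ray. All bracket nodes are then certified, and the requirements hold by Lemma 20.

Conversely, assume the requirements. We show by induction on $p\le|W|$ that position $p$ is certified on *all* rays. For $p=1$ this is (A1). Assume it for some $p<|W|$, and fix a ray.

By (A1), the letter at $p$ determines the next letter, unless it closes the block of some child $y$ of an opening $x$. In that case, (A4) and $(*)$ say that $y$ is the last child iff $ind(y)=pos(x)-1$. This is the rule defining $W$. So position $p+1$ is exact.

Suppose that position $p+1$ is an opening $y$, with parent $x$. Then $x$ is certified. Take $x'$ from (A2). If $pos(x')>p$, then $pos(x')\ge pos(x)$. Otherwise $x'$ is certified by the induction hypothesis, and Lemma 20(3) gives the same inequality. Thus $|D_y|\ge pos(x)$. The preceding sibling of $y$, if any, is certified. Now (A3) and Lemma 20(2) give $(*)$ for $y$. ∎

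**Length of the yardstick.** Let $G_j(p)$ be the position just after a $j$-block that starts at $p$. Then
$$G_0(p)=p+2,\qquad G_{j+1}(p)=G_j^{\,p}(p+1)+1.$$
These functions are increasing, and $G_j(p+1)\ge F_j(p)+1$ by induction on $j$. Indeed,
$$G_{j+1}(p+1)\ge G_j^{\,p+1}(p+1)\ge F_j^{\,p+1}(p)+1.$$

Take $k=2n$ with $n\ge2$. The first $n$-block of $W$ starts at position $n+1$. Its parent has a second child, which starts at $G_n(n+1)>F_n(n)$. So the last opening of rank $1$ in $W$ has a position $N>F_n(n)$.

**Encoding a computation.** Consider a problem in ACKERMANN. It is decided by a deterministic Turing machine with one semi-infinite tape, in time $F_\omega(f(|v|))$ on input $v$, for some primitive recursive $f$. Put $n=f(|v|)+|v|+4$ and $k=2n$. Then $N$ exceeds the running time by more than $|v|+4$.

The run therefore fits in an $N\times N$ table. Each row is a configuration between two end markers, and halting configurations are repeated. Each inner symbol of a later row is $succ(\sigma_1,\sigma_2,\sigma_3)$, where $\sigma_1,\sigma_2,\sigma_3$ are the three symbols above it and $succ$ is determined by the machine.

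Let $x$ be the last opening of rank $1$ on the ray of $\varepsilon$. It has $N$ children $y$, and each $D_y$ has $N$ nodes. We write the rows on these sets, using one set variable $Y_\sigma$ per symbol. For $z\in{\downarrow}x$, put
$$Cell(y,z,\sigma):=\exists z'\in D_y\,({\downarrow}z'\simeq_y{\downarrow}z\ \wedge\ z'\in Y_\sigma).$$
By Lemmas 20 and 21, this says that row $y$ has $\sigma$ in column $pos(z)$. We add the following requirements.

**(A5)** The sets $Y_\sigma$ partition the nodes. Every row begins and ends with a marker. The first row is the initial configuration on $v$, padded with blanks. Some row contains the accepting state.

**(A6)** For all consecutive children $y,y^+$ of $x$ and all consecutive $z_1,z_2,z_3\in{\downarrow}x$,
$$\bigvee_{\sigma_1,\sigma_2,\sigma_3}\Big(\bigwedge_{m=1}^3Cell(y,z_m,\sigma_m)\ \wedge\ Cell(y^+,z_2,succ(\sigma_1,\sigma_2,\sigma_3))\Big).$$

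*Proof of Theorem 17.* Let $\zeta_0$ be the existential closure of the conjunction of (A1)–(A6). If the machine accepts $v$, take a solution of (A1)–(A4) and write the run on the rows. This makes $\zeta_0$ true. Conversely, if $\zeta_0$ is true, induction on the rows shows that they spell the run on $v$, which is accepting by (A5).

The sentence and its predicate definitions are computable in time elementary in $k$. Proposition 18 then gives a primitive recursive reduction to $\mathsf{POL}^!$ satisfiability. ∎

Theorems 16 and 17 together prove Theorem 4.

## 6 Related work

**Observation logics.** $\mathsf{POL}$ was introduced in [5]. Its model checking problem is studied in [3], star-free satisfiability in [4], and full satisfiability in [7]. Observations have no epistemic preconditions in these works. Theorem 16 includes the decidability of $\mathsf{POL}$, independently of [7]. Our lower bound uses preconditions and says nothing about $\mathsf{POL}$ itself.

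**Announcements and protocols.** Announcements constrained by state-dependent protocols are due to van Benthem, Gerbrandy, Hoshi and Pacuit [2], who axiomatize and decide the logic without iteration. Truthful survival structures are a presentation of their models, over a finite set of announcements. We know of no earlier decidability result for that logic with iteration. There is no conflict with [13], where a state disappears only when an announcement is false at it. Here a state may also disappear because of its protocol, and our model construction relies on this.

**Knowledge and time.** Halpern and Vardi [8] established non-elementary and undecidable cases of temporal logics of knowledge. Section 4 adapts the quasimodel method for product logics [20] and its encoding in MSO [11]. For products, that method unfolds the epistemic dimension only up to the modal depth of the formula. Theorem 10 is what lets us enforce preconditions at every depth.

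**Lossy systems.** Unreliability also yields decidability without primitive recursive bounds for lossy counter machines [18] and for products with expanding domains [6]. Our patterns are a variant of the products of simple regular expressions in [1]. The greedy cutting in Theorem 10 is Hébrard's arch factorization [9], and the analysis by successive refinement is in the spirit of [12]. Yardsticks that certify longer yardsticks go back to Stockmeyer [19].

## 7 Perspectives

Under hidden protocols, epistemic announcements can be iterated without losing decidability, and satisfiability is ACKERMANN-complete. Our upper bound uses three assumptions. Models may be infinite, so that every demand can receive its own witness. Preconditions do not mention future observations, so that rounds can be deleted from a history. There is no common knowledge operator, so that good histories form a greatest fixed point with no eventualities to fulfil. We do not settle what happens to $\mathsf{POL}^!$ when any of these assumptions is dropped.

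## A Proofs from Section 4

*Proof of Proposition 14.* The implication (3) ⇒ (1) is trivial.

**(1) ⇒ (2).** Give each state $s$ the trace with $L=\Lambda(s)$ and $X_\psi=\{w\in\Lambda(s)\mid\mathcal N,s,w\models\psi\}$. It is correct by Lemma 9(1). For an $i$-class, let $Y_\psi$ be the union of the sets $X_\psi$ of its members. Every member satisfies $fit_i(X,Y)$, and every $w\in Y_\psi$ is contributed by some member. By induction on $k$, all these traces satisfy $Real_k$.

**(2) ⇒ (3).** We build a tree of states whose edges are labelled by agents. An agent is *new* at a state if it does not label the edge from the parent. At the root, all agents are new. Every state $s$ receives a regular set $\Lambda(s)$, and types $T(s,w)$ for $w\in\Lambda(s)$, all of whose histories are good.

*States of depth at most $d$.* A state of depth $k\le d$ carries a regular trace satisfying $Real_{d-k}$, which defines its set $\Lambda(s)$ and its types. The root carries a regular witness of $tr(\varphi)$.

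Suppose $k<d$ and $i$ is new at $s$. Choose a regular $Y$ as in Definition 13. For each $\psi\in Sub$ and $w\in Y_\psi$, add an $i$-child of $s$ carrying a regular witness $X'$. All these regular choices exist by Theorem 12.

*Deeper states.* Suppose $s$ has depth at least $d$ and $i$ is new at $s$. For each $w\in\Lambda(s)$ and each $\hat K_i\psi\in T(s,w)$, apply (G2) to the history of $s$ along $w$, obtaining $(v,U)$. Add an $i$-child $t$ that is alive exactly at the prefixes of $w$, with its types read from $(v,U)$. Its histories are good by (G1), and $\Lambda(t)$ is finite.

An $i$-class consists of a state at which $i$ is new, called its *head*, together with the $i$-children of that state. These classes partition the states. Let $V(s)$ be the set of propositional letters in $T(s,\varepsilon)$. By coherence, all types of $s$ have the same propositional letters. This defines a regular structure $\mathcal N$.

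We first show that, for all states $s$, all $w\in\Lambda(s)$ and all $\psi\in Sub_0$,
$$\mathcal N,s,w\models\psi\quad\text{iff}\quad\psi\in T(s,w).\tag{1}$$
We use induction on $\psi$. For the only non-trivial case, it suffices to check that $\hat K_i\chi\in T(s,w)$ iff some member $t$ of the $i$-class of $s$ is alive at $w$ with $\chi\in T(t,w)$.

If the head has depth less than $d$, both conditions are equivalent to $w\in Y_\chi$, for the tuple $Y$ chosen for this class.

Otherwise, whenever a member is alive at $w$, so is the head, and their types at $w$ are $\approx_i$-related. If $\hat K_i\chi\in T(s,w)$, the head's type contains this formula too, and the construction added a suitable child. Conversely, if $\chi\in T(t,w)$, then $\hat K_i\chi\in T(t,w)$ by the definition of types, and so $\hat K_i\chi\in T(s,w)$. This proves (1).

If $wa\in\Lambda(s)$, coherence gives $pre(a)\in T(s,w)$. By (1), $\mathcal N$ is truthful.

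Finally, let $s$ have depth $k\le d$ and trace $X$, and let $\psi\in Sub$ have knowledge depth at most $d-k$. We show by induction on $\psi$ that, for $w\in\Lambda(s)$, we have $\mathcal N,s,w\models\psi$ iff $w\in X_\psi$. Propositional letters are covered by (1). Boolean connectives and $\langle\pi\rangle$ are covered by the correctness of $X$.

If $\psi=\hat K_i\chi$, then $k<d$. The $i$-class of $s$ has a head of depth less than $d$ and members of depth at most $k+1$. The induction hypothesis therefore applies to $\chi$ at each member, and both sides are equivalent to $w\in Y_\chi$.

In particular, $\varphi$ holds at the root and the empty word. ∎

## B Proofs from Section 5

*Proof of Proposition 18.* We treat first-order variables as set variables that denote singletons. Saying that a tree formula holds under an assignment includes that its free first-order variables denote singletons.

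Choose a finite set $\mathcal V$ of variables containing those of $\zeta_0$. Take it large enough that every call $Q(\bar X)$ with arguments in $\mathcal V$ has a capture-free instance of its body over $\mathcal V$, and fix one such instance per call. Starting from the past formulas in $\zeta_0$, and closing under subformulas and these instances, gives a finite set $\Phi$.

Give literals and formulas $\mathsf H\chi$ *height* $0$. Let each other connective, and each unfolding of a call, add one to the height. Heights are finite by guardedness.

**The translation.** Write $\bar\imath=3-i$. We use propositional letters $r$, $q_{X,i}$, $e_X$, $h_{\chi,i}$ and $g_{\zeta,i}$. Each equivalence class will encode an assignment, and a state will link the assignments of its two classes. Put
$$X^i:=\hat K_i(q_{X,i}\wedge K_{\bar\imath}\neg r),\qquad eq:=\bigwedge_{X\in\mathcal V}\big(e_X\to(X^1\leftrightarrow X^2)\big),\qquad but_X:=\bigwedge_{Y\in\mathcal V\setminus\{X\}}e_Y.$$

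The translation $\chi^i$ of a past formula is defined by recursion on height. It commutes with $\wedge$, $\vee$ and the negation of variables, and replaces a call by its instance. The remaining clauses are
$$(\mathsf H\chi)^i:=\hat K_ih_{\chi,i},\qquad(\exists X\chi)^i:=\hat K_i(but_X\wedge eq\wedge\chi^{\bar\imath}).$$
The precondition is the epistemic formula
$$\alpha:=eq\wedge\bigwedge_{\mathsf H\chi\in\Phi}\ \bigwedge_{i=1,2}(h_{\chi,i}\to\chi^i).$$

Write $\Sigma$ for the expression $a+b$. At the empty word, $imm:=[\Sigma^*](\langle a\rangle\top\wedge\langle b\rangle\top)$ says that the state is *immortal*, that is, alive at every word. At an immortal state and the empty word,
$$one(\beta):=\langle\Sigma^*\rangle\beta\wedge[\Sigma^*]\big((\beta\to[\Sigma\Sigma^*]\neg\beta)\wedge\neg(\langle a\Sigma^*\rangle\beta\wedge\langle b\Sigma^*\rangle\beta)\big)$$
says that $\beta$ holds at exactly one node.

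The atoms of tree formulas are translated by
$$
\begin{aligned}
(x\in X)^i&:=\langle\Sigma^*\rangle(x^i\wedge X^i),&(x\preceq y)^i&:=\langle\Sigma^*\rangle(x^i\wedge\langle\Sigma^*\rangle y^i),\\
(y=xa)^i&:=\langle\Sigma^*\rangle(x^i\wedge\langle a\rangle y^i),&(\chi@x)^i&:=\langle\Sigma^*\rangle(x^i\wedge\chi^i),
\end{aligned}
$$
and similarly for $y=xb$. The translation commutes with $\wedge$, $\vee$ and the permitted negations. With $step:=imm\wedge but_x\wedge one(x^{\bar\imath})\wedge\zeta^{\bar\imath}$ and $g:=g_{\forall x\zeta,i}$, put
$$
\begin{aligned}
(\exists X\zeta)^i&:=\hat K_i(imm\wedge but_X\wedge\zeta^{\bar\imath}),\\
(\exists x\zeta)^i&:=\hat K_i\,step,\\
(\forall x\zeta)^i&:=K_i(g\to step)\wedge[\Sigma^*]\hat K_i(g\wedge x^{\bar\imath}).
\end{aligned}
$$
Finally, $\varphi:=imm\wedge\zeta_0^1$. The construction takes elementary time. By Observation 6, we may argue about survival structures.

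**If $\varphi$ is satisfiable, then $\zeta_0$ is true.** Consider a truthful structure. For a state $s$, let $\nu_{s,i}(X)$ be the set of words at which some living member of the $i$-class of $s$ satisfies $q_{X,i}\wedge K_{\bar\imath}\neg r$. This assignment depends only on the class, and $X^i$ holds at $(s,w)$ iff $w\in\nu_{s,i}(X)$.

We claim that if $\chi^i$ holds at $(s,w)$, then $\chi$ holds at $w$ under $\nu_{s,i}$. We use induction on $|w|$ and then on height. Two cases need an argument.

- For $\mathsf H\chi$, some $t$ in the class is alive at $w$ and carries $h_{\chi,i}$. By truthfulness, $t$ satisfies $\chi^i$ at every proper prefix of $w$. The induction hypothesis applies there.
- For $\exists X\chi$, take a witness $t$. It satisfies $eq$ at $w$, and at all proper prefixes by truthfulness. So $\nu_{t,\bar\imath}$ and $\nu_{s,i}$ agree on the prefixes of $w$, for all variables other than $X$. By induction, $\chi$ holds at $w$ under $\nu_{t,\bar\imath}$. Truth at $w$ depends only on those prefixes, so $\exists X\chi$ holds under $\nu_{s,i}$.

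Next, let $s$ be immortal, and let the free first-order variables of $\zeta$ denote singletons under $\nu_{s,i}$. We show by induction on $\zeta$ that if $\zeta^i$ holds at $(s,\varepsilon)$, then $\zeta$ holds under $\nu_{s,i}$.

The first-order atoms are translated exactly, and $\chi@x$ is covered by the claim. An immortal state satisfies $eq$ at all words. If it also satisfies $but_X$, its two assignments differ at most on $X$. This gives both existential cases.

For $\forall x\zeta$, fix a node $w$. The second conjunct gives a state $t$ in the class that carries $g$, with $w\in\nu_{t,\bar\imath}(x)$. By the first conjunct, $t$ satisfies $step$ at $\varepsilon$. Thus $\nu_{t,\bar\imath}=\nu_{s,i}[x\mapsto\{w\}]$, and $\zeta$ holds under this assignment by induction.

Applying this to a state that satisfies $\varphi$ shows that $\zeta_0$ is true.

**If $\zeta_0$ is true, then $\varphi$ is satisfiable.** A *link* is a tuple $(\nu_1,\nu_2,\Lambda,P)$. Here $\nu_1,\nu_2$ are assignments to $\mathcal V$, the set $\Lambda$ is either $\Sigma^*$ or the set of prefixes of a word, and $P$ is a set of letters of the forms $e,h,g$. We require:

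- $e_X\in P$ only if $\nu_1(X)=\nu_2(X)$;
- $h_{\chi,i}\in P$ only if $\chi$ holds under $\nu_i$ at every non-maximal node of $\Lambda$;
- $g_{\forall x\zeta,i}\in P$ only if $\Lambda=\Sigma^*$, all $e_Y$ with $Y\ne x$ are in $P$, the set $\nu_{\bar\imath}(x)$ is a singleton, and $\zeta$ holds under $\nu_{\bar\imath}$.

Every link is a state, alive on $\Lambda$ and with valuation $P$. For each agent $i$ and assignment $\nu$, there is an $i$-class consisting of all links with $\nu_i=\nu$, together with one *flag* for each $X\in\mathcal V$ and $w\in\nu(X)$.

This flag carries only $q_{X,i}$, and is alive exactly at the prefixes of $w$. Its $\bar\imath$-class consists of itself and, if $w\neq\varepsilon$, one further state. That state carries only $r$, is alive exactly at the proper prefixes of $w$, and is alone in its $i$-class.

The flag satisfies $K_{\bar\imath}\neg r$ only at $w$. Hence, at any link alive at a word $w$, the formula $X^i$ holds iff $w\in\nu_i(X)$. In particular, links always satisfy $eq$.

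By induction on height, if $\chi$ holds at $w$ under $\nu$, then $\chi^i$ holds at $w$ at every living link with $\nu_i=\nu$. For $\mathsf H\chi$, the witness is a link of the same $i$-class that carries only $h_{\chi,i}$ and is alive at the prefixes of $w$. For $\exists X\chi$, it is an immortal link from $\nu$ to a suitable assignment, carrying all $e_Y$ with $Y\ne X$.

It follows that each link satisfies $\alpha$ at every non-maximal node of its set $\Lambda$. The other states satisfy $\alpha$ vacuously. So the structure is truthful. It is also regular, since every set $\Lambda(s)$ is finite or equal to $\Sigma^*$.

A last induction shows that if $\zeta$ holds under $\nu$, then $\zeta^i$ holds at $\varepsilon$ at every immortal link with $\nu_i=\nu$. Atoms are covered above, and existential quantifiers are witnessed by immortal links. For $\forall x\zeta$, the first conjunct follows from the condition on $g$ and the induction hypothesis. The second holds because, for each $w$, there is a link from $\nu$ to $\nu[x\mapsto\{w\}]$ that carries $g$.

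Since $\zeta_0$ is true, every immortal link satisfies $\varphi$ at $\varepsilon$. ∎
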